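# Dual Rate Control for Security at Sampling Ratios Independent of the Plant Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider additive actuator attacks on a sampled-data loop whose output is sampled $\rho$ times per hold period. The known dual rate defense takes $\rho$ larger than the observability index, which for a single sensor is the order of the plant. For every minimal LTI plant with $q$ independent actuators, we give ratios depending only on $q$ at which finitely many recent samples bound the continuous output. The ratio $q+1$ suffices at every non-pathological hold period, for all but finitely many phases of the sampling clock. Any irrational $\rho>q$, and any $\rho>2q$, suffices at all phases once the hold period is short enough. Neither threshold for this bound can be lowered. The bound excludes all unbounded stealthy actuator attacks if the system matrix of the plant has full column rank at $s=0$, a condition that is also necessary at non-pathological hold periods. Without that condition, the bound still forces stealthy attacks to grow at most linearly and to leave the continuous output bounded.

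## I. Introduction

An attacker with access to the actuators of a cyber-physical system can use its zero dynamics to cause damage that the measurements do not show. Such attacks are characterized in [1], and [2] reveals them by modifying the system. The digital implementation matters as well: in [3], the attacker exploits input redundancy to hide between samples.

Naghnaeian, Hirzallah and Voulgaris [4] (see also the journal version [5]) proposed a defense that leaves the plant unchanged, namely to sample the output $m$ times per hold period. Their main theorem requires that $m-1$ consecutive samples determine the state of the unforced plant. With one secure sensor and a plant of order $n$, this means $m\ge n+1$, so a more detailed model calls for a faster sampler.

In this paper we replace the order of the plant by the number $q$ of actuators. At every non-pathological hold period, $m=q+1$ is enough provided the phase between the two clocks avoids finitely many values. If the phase is prescribed, as in [4], then $m=2q+1$ is enough provided the hold period avoids a locally finite set. We also treat fractional and irrational ratios. In each case we prove that the samples bound the continuous output, and we show that the thresholds $q$ and $2q$ are optimal for this property. Excluding *all* unbounded stealthy attacks further requires a rank condition at $s=0$. This condition is missing from the statement in [4], as Remark 4 explains.

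The removal of zeros by multirate sampling has a long history. Hagiwara and Araki [6] use rates tied to observability indices, and the absence of zeros at the origin already appears in their work. Two-delay control [7], [8] removes zeros with one additional sample per period and is a precursor of our case $q=1$, $m=2$. Zamani, Bottegal and Anderson [9] show that tall blocked systems have no finite nonzero zeros for generic system matrices, which does not decide the question for a given plant. Sun, Cho and Hwang [10] give an exact vulnerability test for a given lifted system. Our concern is instead with ratios that work for every plant.

We borrow three ideas from sampling theory. Belov, Kulikov and Lyubarskii [11] prove frame theorems for one rational generator with simple poles, the counterpart of one actuator. Under additional hypotheses they cover irrational densities, and densities at least as large as the number of poles. For irrational ratios we follow their outline: find one good window, return to it by an irrational rotation, and propagate in between. Our zero count for $\rho>2q$ is a version of the Budan–Fourier argument for splines [12], [13]. Our counterexamples at zero phase use odd symmetry, a known obstruction for Gabor frames [14], [15]. The main new step is Lemma 7, which sends the phase to infinity in the complex plane and thereby handles any number of actuators and any pole configuration.

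Throughout, $|\cdot|$ is the maximum norm of a vector, $\|\cdot\|$ is the supremum norm of a signal, and $\mathrm i=\sqrt{-1}$. For an entire function $f$ and $\delta\in\mathbb C$ we write $\sigma_\delta f=f(\cdot+\delta)$.

## II. System Model

The plant $P_c$ is

$$\dot x=Ax+Bv_c,\qquad y_c=Cx+Dv_c,\qquad x\in\mathbb R^n,\quad v_c\in\mathbb R^q,$$

and it is at rest, with zero input, for $t<0$. On the hold interval $I_k=[kT,(k+1)T)$ the input equals $v(k)=u(k)+d_a(k)$, where $u$ is the control and $d_a$ is the attack. The measurements are

$$y(j)=y_c(t_j),\qquad t_j=(j+\phi)h,\qquad h=T/\rho .$$

We call $\rho>0$ the *ratio* and $\phi\in[0,1)$ the *phase*. The scheme of [4] has integer ratio and zero phase. The following assumption, also made there, is in force throughout.

**Assumption 1.** The realization is minimal and $B$ has full column rank.

A period $\Delta>0$ is *non-pathological* if no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\mathrm i/\Delta$. All small periods are non-pathological, and if $\Delta$ is, so is $\Delta/m$ for each positive integer $m$. Discretization at such a period preserves controllability and observability [16].

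As in [4], an attack is *stealthy* if $d_a$ is unbounded while $\|u\|,\|y\|\le\theta$, where $\theta>0$ is the alarm threshold. Our positive results hold for any controller.

For the negative results we construct *hidden inputs*: unbounded inputs $v$ whose open loop response has bounded samples. The attack $d_a=\epsilon v$ then affects $u$ and $y$ exactly as a bounded sensor disturbance does. It is therefore stealthy for small $\epsilon>0$ under any linear controller for which such disturbances give bounded $u$ and $y$.

Let

$$Y_N(k)=\max\{|y(j)|:\ t_j\in I_{k-N+1}\cup\dots\cup I_k\}.$$

We call the sampler *faithful* if there are $N$ and $\kappa$ such that, for every input and every $k$,

$$\sup_{t\in I_k}|y_c(t)|\le\kappa\,Y_N(k).\tag{1}$$

With a faithful sampler, an excursion of $y_c$ beyond $\kappa\theta$ raises the alarm by the end of the hold interval in which it occurs.

## III. Actuator Attacks

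We first determine what faithfulness gives. The answer depends on the space of equilibria with zero output,

$$\mathcal N=\ker\begin{bmatrix}A&B\\ C&D\end{bmatrix}.$$

We use the following standard construction of attacks.

**Lemma 2.** Let $T$ be non-pathological and let $\Sigma\subset\mathbb R$ satisfy $\Sigma+T=\Sigma$. Let $z$ be real with $|z|\ge1$, and let $v_0\ne0$. Suppose that, from some initial state, the input $z^kv_0$ gives an output vanishing on $\Sigma\cap[0,\infty)$. Then some unbounded input has a response from rest that is bounded on $\Sigma$. If $|z|>1$, its trajectory can be taken to agree with the given one for $t\ge nT$.

*Proof.* By controllability, choose $v^0(0),\dots,v^0(n-1)$ to steer the plant from rest onto the given trajectory at time $nT$. Put $v^0(k)=z^kv_0$ for $k\ge n$. The response vanishes on $\Sigma\setminus[0,nT)$, which settles the case $|z|>1$. If $|z|=1$, take

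$$v(k)=\sum_{i=0}^k z^iv^0(k-i)=kz^kv_0+O(1).$$

At each point of $\Sigma$ at most $n$ of the shifted responses are nonzero, and these are uniformly bounded. ∎

**Proposition 3.**

1. If the sampler is faithful and $\mathcal N=0$, then $|x(kT)|+|v(k)|\le\gamma Y_N(k)$ for a constant $\gamma$. Hence there is no stealthy attack.
2. If the sampler is faithful, then $|v(k+1)-v(k)|\le\gamma Y_{N+1}(k+1)$ for a constant $\gamma$. Hence any stealthy attack grows at most linearly and leaves $y_c$ bounded.
3. If $\mathcal N\ne0$ and $T$ is non-pathological, some input is hidden at every ratio and phase.

*Proof.* Put $a_k=Ax(kT)+Bv(k)$. The map from $(x(kT),v(k))$ to $y_c(kT+\cdot)|_{[0,T)}$ is linear and independent of $k$. Since $\dot y_c(kT+t)=Ce^{At}a_k$, observability shows that its kernel is $\mathcal N$. Together with (1), this proves the first claim.

Since $(x,v)\mapsto Ax+Bv$ vanishes on $\mathcal N$, we also obtain $|a_k|\le\gamma' Y_N(k)$ in all cases. The second claim follows from

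$$B\,(v(k+1)-v(k))=a_{k+1}-e^{AT}a_k .$$

For the third, take $0\neq(x_0,v_0)\in\mathcal N$. Observability gives $v_0\ne0$, and Lemma 2 applies with $z=1$ and $\Sigma=\mathbb R$. ∎

**Remark 4.** The main theorem of [4] needs the additional hypothesis $\mathcal N=0$. The plant $s/(s+1)$ meets its assumptions with $m=2$. Yet with the zero controller, the ramp $d_a(k)=\epsilon k$ gives $0\le y_c\le\epsilon/(1-e^{-T})$. The proof in [4] excludes zero chains of length two at the point $1$, but a simple zero there already turns a ramp into a bounded signal. This agrees with [10, Theorem 1], where zeros on the unit circle count as vulnerabilities.

## IV. Combined Actuator and Sensor Attacks

Suppose that some sensors are attacked as well, and that the plant is observable from the remaining ones. The estimates above hold for every input $v$, however it is generated. They therefore apply with $C$ and $D$ restricted to the secure rows, and it is enough to study faithfulness for those rows.

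## V. Dual Rate Control

It suffices to prove (1) for each output separately, so fix one output. Let $\mathcal E$ be the space of complex solutions of $p(d/dt)f=0$, where $p(s)=s\det(sI-A)$. It has dimension $n+1$ and is invariant under translations. Let $\mathcal B\subset\mathcal E$ be the span of the $q$ step responses of this output, continued to entire functions. Put $q'=\dim\mathcal B\le q$.

If $\Delta$ is non-pathological, distinct roots $\lambda$ of $p$ give distinct numbers $e^{\lambda\Delta}$. This includes the root $0$, because a nonzero eigenvalue $2\pi\mathrm ik/\Delta$ would be accompanied by its conjugate. The confluent Vandermonde determinant then gives the following fact.

**(V)** If $\Delta$ is non-pathological and $f\in\mathcal E$ vanishes at $n+1$ consecutive terms of a progression with step $\Delta$, then $f=0$.

A *chain* of length $N$ is a list $f_0,\dots,f_{N-1}\in\mathcal E$ with

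$$f_k-f_{k-1}\in\sigma_{-kT}\mathcal B,\qquad 1\le k<N .$$

Chains form a finite-dimensional space, normed by $\max_k\sup_{I_k}|f_k|$. The pieces of $y_c$ on $I_{k_0},\dots,I_{k_0+N-1}$ form a chain once the time origin is moved to $k_0T$. The samples then lie on $\tau_{k_0}+h\mathbb Z$, where $\tau_{k_0}=\phi h-k_0T$ is the *offset* of this window.

For real $\tau$, let $J_k(\tau)=\{j\in\mathbb Z:\tau+jh\in I_k\}$. We call $\tau$ *$N$-good* if only the zero chain of length $N$ satisfies $f_k(\tau+jh)=0$ for all $k<N$ and $j\in J_k(\tau)$. This property depends only on $\tau$ modulo $h$. At a good offset, the norm of a chain is at most a constant times its largest sample.

The next assumption is used only for irrational ratios.

**Assumption 5.** For each output, no nonzero real element of $\mathcal B$ has $q$ distinct zeros in $(0,T)$.

For $q=1$, it says that $T$ does not exceed the first positive zero of any nonzero step response. It always holds for small $T$. Indeed, elimination gives a real basis of $\mathcal B$ of the form

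$$b_i(t)=t^{r_i}+O(t^{r_i+1}),\qquad 0\le r_1<\dots<r_{q'}\le n.\tag{2}$$

Each Wronskian $W(b_1,\dots,b_i)$ is a nonzero multiple of a power of $t$ times $1+O(t)$, so none of them vanishes on some interval $(0,T_*)$. By Pólya's criterion [17], this implies that a nontrivial combination of the $b_i$ has at most $q'-1$ zeros there.

The following lemma is an instance of the Borel fixed point principle. We give a direct proof.

**Lemma 6.** There are $\delta_\nu\in\mathbb C$ such that $\sigma_{\delta_\nu}\mathcal B$ converges, in the Grassmannian of $q'$-dimensional subspaces of $\mathcal E$, to a translation invariant subspace $\mathcal V$.

*Proof.* We may assume $q'\ge1$. Let $w$ be the exterior product of a basis of $\mathcal B$. Translation acts on $\bigwedge^{q'}\mathcal E$ as $e^{\delta\Lambda}$ for a linear map $\Lambda$. Split $w$ into its nonzero components $w_\lambda$ in the generalized eigenspaces of $\Lambda$. Then

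$$e^{\delta\Lambda}w=\sum_\lambda e^{\lambda\delta}\sum_{i\ge0}\frac{\delta^i}{i!}(\Lambda-\lambda)^iw_\lambda ,$$

and both sums are finite.

Choose $\alpha\ne0$ so that the numbers $\operatorname{Re}(\alpha\lambda)$ are distinct, and put $\delta_\nu=\nu\alpha$. As $\nu\to\infty$ one term dominates: the one with the largest $\operatorname{Re}(\alpha\lambda)$ and, for that $\lambda$, the largest $i$ such that $w^*=(\Lambda-\lambda)^iw_\lambda\ne0$. Thus $e^{\delta_\nu\Lambda}w$ converges projectively to $w^*$, which is an eigenvector of $\Lambda$. The Grassmannian is closed in projective space, so $w^*$ represents a subspace $\mathcal V$, and every translation fixes $\mathcal V$. ∎

**Lemma 7.** Let $h$ be non-pathological. Let $J_0,\dots,J_{N-1}$ be finite sets of consecutive integers, each with at least $q$ elements, and put

$$Z=\{j:\ \{j,\dots,j+q\}\subset J_k\text{ for some }k\}.$$

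Suppose that no nonzero element of $\mathcal E$ vanishes on $hZ$. Then, for all but finitely many $\delta$ in any bounded subset of $\mathbb C$, only the zero chain satisfies

$$f_k(\delta+jh)=0\qquad(0\le k<N,\ j\in J_k).\tag{3}$$

*Proof.* The matrix of the linear system (3) is entire in $\delta$. It is enough to show that it has full column rank for one $\delta$, since a maximal minor is then a nonzero entire function.

Suppose that this fails. For each $\delta_\nu$ of Lemma 6 choose a nonzero solution $(f_k^\nu)_k$, scaled so that $(\sigma_{\delta_\nu}f_k^\nu)_k$ has norm one in $\mathcal E^N$. Consecutive differences of this translated list lie in $\sigma_{-kT}\sigma_{\delta_\nu}\mathcal B$, which tends to $\sigma_{-kT}\mathcal V=\mathcal V$. A subsequence therefore converges to a nonzero list $(g_k)_k$ with

$$g_k-g_{k-1}\in\mathcal V,\qquad g_k(jh)=0\quad(j\in J_k).\tag{4}$$

Let $\chi$ be the characteristic polynomial of $\sigma_h$ on $\mathcal V$. It is monic of degree $q'\le q$. By (4) and the Cayley–Hamilton theorem, the function $g=\chi(\sigma_h)g_k\in\mathcal E$ does not depend on $k$.

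If $j\in Z$, choose $k$ with $\{j,\dots,j+q\}\subset J_k$. Then $g(jh)$ is a combination of vanishing values of $g_k$. So $g$ vanishes on $hZ$, and hence $g=0$.

Each sequence $j\mapsto g_k(jh)$ thus satisfies a monic recurrence of order $q'$. It has $q$ consecutive zeros, so it vanishes from there on. By (V), every $g_k$ is zero, a contradiction. ∎

We can now state the main result.

**Theorem 8.** Under Assumption 1, the sampler is faithful in each of the following cases.

- **(a)** $\rho=m/l>q$ with positive integers $m,l$, the period $lT$ is non-pathological, and $\phi$ lies outside a finite set depending on $P_c,T,\rho$.
- **(b)** $\rho>q$ is irrational, $h$ is non-pathological, Assumption 5 holds, and $\phi$ is arbitrary.
- **(c)** $\rho>2q$, $\phi$ is arbitrary, and $T\le T_0$, where $T_0>0$ depends only on $P_c$ and $\rho$. Here one can take $N=\lceil n/(\rho-2q)\rceil$ and $\kappa$ independent of $T$ and $\phi$.
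- **(d)** $\rho>2q$ is rational, $\phi$ is arbitrary, and $T$ lies outside a set, depending on $P_c,\rho,\phi$, that has finitely many points in each bounded interval.

In each case, there is no stealthy actuator attack if $\mathcal N=0$. If $\mathcal N\neq0$, every stealthy actuator attack grows at most linearly and leaves $y_c$ bounded.

*Proof.* The claims about attacks follow from Proposition 3 once faithfulness is proved.

**(a)** Since $mh=lT$, the period $h$ is non-pathological. For any $\tau$, each $J_k(\tau)$ has at least $q$ elements, and $J_{k+l}(\tau)=J_k(\tau)+m$. The first $l$ sets contain $m>ql$ elements in total, so one of them has at least $q+1$.

Take $N=l(n+1)$. Then $hZ$ contains $n+1$ consecutive terms of a progression with step $lT$, and (V) shows that Lemma 7 applies. Only finitely many lists $(J_k(\tau))_{k<N}$ occur for $\tau\in[0,h)$. Hence all but finitely many offsets modulo $h$ are $N$-good.

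The offsets $\tau_{k_0}=\phi h-k_0T$ are $l$-periodic in $k_0$ modulo $h$. They are therefore all good unless $\phi$ belongs to a finite set. Taking the largest of the $l$ constants gives (1).

**(b)** We first find an interval of good offsets. Choose $\tau^*\in(0,h)$ outside $h\mathbb Z+T\mathbb Z$. As $N$ increases, the sets $Z$ associated with $(J_k(\tau^*))_{k<N}$ increase to

$$Z_\infty=\{j\ge0:\ (\tau^*+jh)\bmod T\in[0,T-qh)\}.$$

Since $h/T$ is irrational and $T>qh$, this set meets every infinite arithmetic progression of nonnegative integers infinitely often.

Suppose that $g\in\mathcal E$ vanishes on $hZ_\infty$. The Skolem–Mahler–Lech theorem [18] states that the zero set of a complex linear recurrence sequence is the union of a finite set and finitely many arithmetic progressions. The zero set of $j\mapsto g(jh)$ is thus eventually periodic. Since it contains $Z_\infty$, it contains all large $j$, and $g=0$ by (V).

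As $\mathcal E$ is finite-dimensional, the hypothesis of Lemma 7 therefore holds for some finite $N$. The sets $J_k(\tau)$, $k<N$, are constant for $\tau$ near $\tau^*$. By Lemma 7 and continuity, there is an open interval $U$ of $N$-good offsets with a common constant.

Next we propagate a bound from one hold interval to the following one. Put $\eta=(T-qh)/2$. Each $I_k$ contains samples at $kT+s+jh$, $0\le j<q$, for some $s\in[\eta,\eta+h]$, and the points $s+jh$ lie in $(0,T)$. By Assumption 5 and compactness in $s$, there is a constant $c_1$ such that

$$\sup_{[0,T]}|b|\le c_1\max_{0\le j<q}|b(s+jh)|$$

for all such $s$ and all real $b\in\mathcal B$.

On $I_k$ we have $y_c=f+\sigma_{-kT}b$, where $f\in\mathcal E$ continues the preceding piece and $b\in\mathcal B$ is real. Equivalence of norms on $\mathcal E$ gives $\sup_{I_k}|f|\le c_2\sup_{I_{k-1}}|f|$. Consequently,

$$\sup_{I_k}|y_c|\le c_3\Big(\sup_{I_{k-1}}|y_c|+Y_1(k)\Big),\tag{5}$$

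with $c_3$ independent of $k$ and of the input.

Finally, since $T/h$ is irrational, there is an $L$ such that any $L$ consecutive offsets $\tau_{k_0}$ include one in $U+h\mathbb Z$. Given $k$, choose a window with such an offset whose last interval is one of $I_{k-L+1},\dots,I_k$. Applying (5) at most $L-1$ times gives (1), with window length $N+L-1$.

**(c)** Take $N$ as stated. Let $e_0,\dots,e_n$ be the real basis of $\mathcal E$ with $e_a(t)=t^a+O(t^{n+1})$. Using (2), write a real chain as

$$f_k(Tt)=\sum_{a=0}^n\alpha_a\frac{e_a(Tt)}{T^a}+\sum_{k'=1}^k\sum_{i=1}^{q'}\alpha_{k',i}\frac{b_i(T(t-k'))}{T^{r_i}}.\tag{6}$$

As $T\to0$, the quotients converge uniformly on $[0,N]$ to $t^a$ and $(t-k')^{r_i}$. So for $T\le1$ the norm of the chain is at most a constant times $|\alpha|$. It remains to bound $|\alpha|$ by a constant times the largest sample, uniformly over all offsets and all small $T$.

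If no such bound exists, there are periods $T\to0$, offsets $\tau\in[0,h)$ and vectors with $|\alpha|=1$ for which the largest sample tends to zero. Pass to a subsequence along which $\alpha$ converges, $\tau/T\to\beta$, and the sets $J_k(\tau)$ are constant. The limits of (6) are real polynomials $g_0,\dots,g_{N-1}$ of degree at most $n$, not all zero. With $\Gamma=\beta+\rho^{-1}\mathbb Z$, they have three properties:

- The difference $g_k-g_{k-1}$ is a combination of at most $q$ powers of $t-k$.
- The polynomial $g_k$ vanishes on $\Gamma\cap(k,k+1)$, which has at least $2q$ points.
- If $k\in\Gamma$ and $0<k<N$, then $g_{k-1}(k)=0$ or $g_k(k)=0$.

None of the $g_k$ is the zero polynomial. Otherwise a zero piece would meet a nonzero piece at some integer $k$. The nonzero piece would have at most $q$ terms in $t-k$ and at least $2q$ zeros strictly on one side of $k$, contrary to Descartes' rule of signs.

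Let $V_k(t)$ be the number of sign changes in $(g_k(t),g_k'(t),\dots,g_k^{(n)}(t))$, with zero entries discarded. The Budan–Fourier theorem [19] states that $g_k$ has at most $V_k(k)-V_k(k+1)$ zeros in $(k,k+1]$.

For $0<k<N$, put $\epsilon_k=1$ if $k\in\Gamma$ and $g_{k-1}(k)\ne0$, and $\epsilon_k=0$ otherwise. The derivative lists of $g_{k-1}$ and $g_k$ at $k$ differ in at most $q$ entries. Changing one entry adds at most two sign changes. If $\epsilon_k=1$, one of these changes replaces an entry by zero, which adds none. Thus

$$V_k(k)-V_{k-1}(k)+\epsilon_k\le2q .$$

Summing, and using $V_0(0)\le n$ and $V_{N-1}(N)\ge0$, we obtain

$$\rho N-1\le\#\big(\Gamma\cap(0,N)\big)\le\sum_{k=0}^{N-1}\big(V_k(k)-V_k(k+1)\big)+\sum_{k=1}^{N-1}\epsilon_k\le n+2q(N-1).$$

This gives $(\rho-2q)N\le n+1-2q<n$, contradicting the choice of $N$.

**(d)** Keep the $N$ of (c). For fixed rational $\rho$ and fixed $\phi$, the windows show finitely many arrangements of samples in the scaled time $t/T$, and these arrangements do not depend on $T$. For each arrangement, consider the matrix taking the coefficients in (6), with the denominators omitted, to the samples. It is entire in $T$, and by the proof of (c) it has full column rank for small $T>0$. Some maximal minor is therefore a nonzero entire function. Away from the zeros of these finitely many minors, every window has a good offset, and (1) follows. ∎

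With one sensor, case (a) lowers the ratio $n+1$ of [4] to $q+1$ at the same hold period. With many sensors, the observability index may be smaller than $q$. The next result covers both situations by one condition. Let $\mathcal Y$ be the complex span of the vector outputs produced by constant inputs and arbitrary initial states.

**Proposition 9.** Let $\rho=m$ be an integer and let $T$ be non-pathological. Suppose that no nonzero $f\in\mathcal Y$ whose translates span at most $q+1$ dimensions vanishes at all of $0,h,\dots,(m-1)h$. Then the sampler is faithful for all but finitely many phases.

*Proof.* Replace $\mathcal E$ by $\mathcal Y$, and let $\mathcal B$ be the span of the vector step responses. Every window has offset $\phi h$ modulo $h$, with $J_k=\{km,\dots,km+m-1\}$. Lemma 6 and the reduction to (4) are unchanged. It suffices to show that (4) has only the zero solution for some $N$.

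Let $W_N$ be the space of first terms $g_0$ of solutions of length $N$. These spaces decrease, so $W_N=W_{N+1}=:W$ for some $N$. The hypothesis gives $W\cap\mathcal V=0$. Dropping the first term of a solution of length $N+1$ and translating by $T$ shows that $\sigma_TW\subset W+\mathcal V$.

If $W\ne0$, then $\sigma_T$ has an eigenvector in $(W+\mathcal V)/\mathcal V$, represented by some nonzero $f\in W$. The space $\mathcal V+\mathbb Cf$ is invariant under $\sigma_T$. Since $T$ is non-pathological, $d/dt$ is a polynomial in $\sigma_T$ on $\mathcal Y$, so this space is invariant under all translations. Its dimension is at most $q+1$, which contradicts the hypothesis.

Thus $g_0=0$ and every $g_k$ lies in $\mathcal V$. The hypothesis applied to $\sigma_{kT}g_k$ gives $g_k=0$. ∎

The hypothesis holds if $m\ge q+1$, by the recurrence argument that ends the proof of Lemma 7. It also holds under the assumption of [4] that the matrix with block rows $Ce^{Ajh}$, $0\le j\le m-2$, has full column rank. Indeed,

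$$f((j+1)h)-f(jh)=Ce^{Ajh}\Big(\int_0^he^{As}\,ds\Big)(Ax+Bv),$$

and the integral is invertible. So $m$ vanishing samples force $Ax+Bv=0$, and hence $f=0$. The assumption of [4] thus makes all combinations of modes visible within one period, whereas Proposition 9 asks this of only $q+1$ modes at a time.

## VI. Limits of Dual Rate Control

All plants in this section are taken in minimal realizations. They are strictly proper with linearly independent columns, so Assumption 1 holds. Their poles are real, so every period is non-pathological. We start with the threshold in cases (a) and (b).

**Proposition 10.** Let $P_c(s)=[\,s^{-2}\ \ s^{-3}\ \cdots\ s^{-q-1}\,]$. For every $T$, every phase and every $\rho\le q$, some hidden input makes $y_c$ unbounded.

*Proof.* The step responses are multiples of $t^2,\dots,t^{q+1}$. So the outputs are exactly the $C^1$ functions that vanish for $t\le0$ and are polynomials of degree at most $q+1$ on each $I_k$. By rescaling time, we may take $T=1$. It suffices to find an unbounded output with bounded samples. Its input is then unbounded, since by observability a bounded input and bounded samples give a bounded state.

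Let $\rho<q$. The outputs supported in $L$ given consecutive hold intervals form a space of dimension at least $qL-2$. These intervals contain at most $\rho L+1$ samples. For large $L$, some nonzero such output vanishes at every sample. Add such outputs on disjoint windows, with amplitudes tending to infinity.

Let $\rho=q$. The samples in $(k,k+1]$ lie at $k+\xi_j$, where $\xi_1<\dots<\xi_q$ and $0<\xi_j\le j/q$. A polynomial of degree at most $q+1$ is freely and uniquely determined by its value and slope at $0$ and its values at the $\xi_j$. Hence $\zeta(k)=(y_c(k),\dot y_c(k))$ obeys

$$\zeta(k+1)=M\zeta(k)+G\,e(k),$$

where the vector $e(k)$ of samples can be chosen freely. The pair $(M,G)$ is controllable, because any value and slope can be attained at time $2$. It is therefore enough to show that $M$ is not Schur stable, for then some bounded $e$ makes $\zeta$ unbounded.

Put $\omega(t)=\prod_j(t-\xi_j)$. Evaluating $M$ on the polynomials $\omega(t)$ and $t\omega(t)$ gives

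$$\det M=\frac{\omega(1)^2}{\omega(0)^2},\qquad \operatorname{tr}M=\frac{\omega(1)\big(2+\sum_j\xi_j^{-1}\big)+\omega'(1)}{\omega(0)}.$$

Here $\omega(1)\ge0$ and

$$\omega'(1)\ge\prod_{j<q}(1-j/q)=q!/q^q\ge|\omega(0)|.$$

With $c=\omega(1)/|\omega(0)|$ we get $\det M=c^2$ and $|\operatorname{tr}M|\ge1+2c$. Schur stability would require $c<1$ and $|\operatorname{tr}M|<1+c^2$, which is impossible. ∎

The threshold in cases (c) and (d) is also optimal, already for the synchronized scheme of [4].

**Proposition 11.** Let $P_c=[P_1\ \cdots\ P_q]$, where

$$P_i(s)=\frac{s-1}{(s-2)\big((s-1)^2-(i+1)^2\big)}.$$

For every $T$ and every integer ratio $m\le2q$ at zero phase, some hidden input makes $y_c$ grow exponentially.

*Proof.* The row $F(s)=P_c(1+s)/(1+s)$ has entries

$$F_i(s)=\frac{s}{(s^2-1)(s^2-(i+1)^2)}.$$

They are odd, linearly independent and $O(s^{-3})$ at infinity.

The held input $e^{kT}v_0$ equals $e^t\psi(t)v_0$, where $\psi$ is the $T$-periodic extension of $e^{-t}$ from $[0,T)$. Since $A-I$ has no imaginary eigenvalue, there is a trajectory with $e^{-t}x(t)$ periodic. Expanding $\psi$ in a Fourier series gives

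$$e^{-t}y_c(t)=\frac{1-e^{-T}}{T}\sum_{k\in\mathbb Z}F(2\pi\mathrm ik/T)\,v_0\,e^{2\pi\mathrm ikt/T}.$$

This function is real, continuous, odd and $T$-periodic, so it vanishes at $0$ and $T/2$. Making it vanish at all points $jT/m$ imposes only $\lfloor(m-1)/2\rfloor\le q-1$ real linear conditions on $v_0$. Choose a nonzero solution. The nonzero rational function $Fv_0$ has finitely many zeros, so $y_c\not\equiv0$. Now apply Lemma 2 with $z=e^T$ and $\Sigma=h\mathbb Z$. ∎

For $q=1$, both examples have $\mathcal N=0$. For $q\ge2$ they do not, since they have a single output. At zero phase, however, restricting to plants with $\mathcal N=0$ can save at most one sample per period.

**Proposition 12.** For every integer $1\le m\le2q-1$, there is a $q\times q$ plant with $\mathcal N=0$ that has a hidden input at ratio $m$ and zero phase for every $T$.

*Proof.* Put $c=\lfloor m/2\rfloor\le q-1$. We construct a plant of size $c+1$. Decoupled integrators can be appended to reach size $q$.

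Let $S$ be the set of odd integers in $(0,m)$, which has $c$ elements. For each integer $r\ge1$, choose a real polynomial $Q_r$ of degree at most $c$, with coefficient vector of norm one, such that

$$\sum_{k\in a+2m\mathbb Z}k^{-2r-1}Q_r(k^{-2})=0\qquad(a\in S).\tag{7}$$

The summand is odd in $k$, so (7) holds for every odd residue $a$ modulo $2m$. Hence

$$w_r(t)=\sum_{k\text{ odd}}k^{-2r-1}Q_r(k^{-2})\,e^{\mathrm i\pi kt}$$

vanishes on $m^{-1}\mathbb Z$.

We claim that the $Q_r$ span all polynomials of degree at most $c$. For $a\in S$ put $\beta_a=a/(2m-a)$. These numbers are distinct and lie in $(0,1)$. Separating the terms $k=a$ and $k=a-2m$ in (7) gives

$$Q_r(a^{-2})=\beta_a^{2r+1}\big(Q_r((2m-a)^{-2})+o(1)\big)\qquad(r\to\infty).$$

Along a subsequence, $Q_r\to Q\ne0$. The $c$ points $a^{-2}$ are roots of $Q$, so $Q$ vanishes neither at $0$ nor at any $(2m-a)^{-2}$. Along this subsequence, $Q_r(0)$ and the $Q_r(a^{-2})$ are therefore asymptotic to nonzero multiples of the distinct exponentials $1$ and $\beta_a^{2r+1}$. No nontrivial combination of these $c+1$ evaluations can annihilate every $Q_r$. The evaluations form a basis of the dual space, so the claim follows.

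Choose $r_0,\dots,r_c$ so that the polynomials $Q_{r_i}(X)=\sum_{j=0}^cQ_{ij}X^j$ are independent, and define

$$P_c(s)=\operatorname{diag}(s^{-2r_i})\,[Q_{ij}]\,\operatorname{diag}(s^{-2j}).$$

Its inverse is polynomial. So it has no finite zeros, and $\mathcal N=0$.

Apply the input with components $v_j(k)=(-1)^k(-\pi^2/T^2)^j$. Since $A$ is nilpotent, there is a trajectory with $x(t+T)=-x(t)$. The unit square wave has Fourier series $\sum_{k\text{ odd}}\frac{2}{\mathrm i\pi k}e^{\mathrm i\pi kt/T}$. It follows that output $i$ of this trajectory is a constant multiple of $w_{r_i}(t/T)$, and so vanishes at all samples. Lemma 2 with $z=-1$ completes the proof. ∎

**Remark 13.** The exceptional sets in cases (a) and (d) cannot be dropped. Given $T$, $\phi$ and an integer ratio $m$, consider the scalar plants $\sum_{i=1}^{m+1}c_is^{-i}$. Their antiperiodic response to $v(k)=(-1)^k$ is linear in the $m+1$ coefficients, so a nonzero choice makes it vanish at the $m$ samples of one period. The resulting plant has a pole at the origin, hence $\mathcal N=0$, and Lemma 2 gives a hidden input.

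## VII. Conclusion

The ratio needed for a dual rate defense can be bounded by the number of actuators alone. At a non-pathological hold period, $q+1$ samples per period bound the continuous output for all but finitely many phases. At a prescribed phase, $2q+1$ samples do so for all hold periods outside a locally finite set. Both numbers are optimal for this bound, which excludes every stealthy actuator attack when $\mathcal N=0$.

Two questions remain open. First, for $q\ge2$ we have not determined the optimal ratios within the class $\mathcal N=0$. At zero phase and short hold periods, the least integer ratio that serves every such plant is $2q$ or $2q+1$, and it is exactly $3$ when $q=1$. Second, our proofs give no explicit value of $\kappa$, which may be large near an exceptional phase. Choosing the phase to minimize it is a natural design problem.
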